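\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\vleft}{\bm{v}_{\mathrm{left}}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{Short Proofs of Optimal Assignment and Collective Learning\\ in Dynamic Appraisal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the two main convergence theorems of Mei, Friedkin, Lewis and Bullo on teams that divide work according to evolving appraisals. As in their model, performance is a smooth, concave, strictly increasing function of skill per unit of workload. For the assign/appraise dynamics, with a strongly connected observation network and an irreducible initial appraisal matrix with positive diagonal, one Lyapunov function proves convergence to the optimal assignment and identifies the limit. For the assign/appraise/influence dynamics, the original theorem assumes a conjecture that initially positive appraisals stay bounded away from zero. We prove this conjecture. When the observation network has a globally reachable node, collective learning then follows, at an exponential rate, from an elementary lemma on linear averaging.
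\end{abstract}

\noindent\textbf{\textit{Index terms:}} collective learning, appraisal networks, influence networks, Lyapunov functions, consensus

\section{Introduction}

\subsection{Motivation and problem description}
Can a team discover the skills of its members when each member only compares her own performance with that of a few colleagues? Mei, Friedkin, Lewis and Bullo~\cite{MFLB} study this question in two multi-agent models. In the \emph{assign/appraise} model, a matrix of appraisals determines the workloads, and the resulting performances change the appraisals. In the \emph{assign/appraise/influence} model, the members also average one another's opinions. Each model has one main theorem, Theorem~3 and Theorem~7 of~\cite{MFLB} respectively, stating that the workloads converge to the skills under a connectivity condition. Statement numbers and comparisons here refer to the arXiv version of~\cite{MFLB}.

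The two theorems share one difficulty: a member whose self-appraisal tends to zero stops responding to feedback. The original proof of the first theorem applies LaSalle's principle to a nonsmooth function. It then excludes such degenerate limits using a partition of the team, estimates along paths, and a second Lyapunov function. The second theorem excludes them by hypothesis, through Conjecture~6 of~\cite{MFLB}. That conjecture is supported there by simulation, and proved when opinion exchange is fast enough. Our aim is to remove this difficulty directly in both models.

\subsection{Literature review}
The closest work is~\cite{MFLB} itself, and we know of no other proof of its two theorems or of its conjecture. We reuse two of its ideas. One is the reduction of the first model to $n$ scalar equations, which rests on an eigenvector formula of Jia et al.~\cite{JMFB}. The other is that the spread of the skill-to-workload ratios cannot grow. Huang et al.~\cite{HPMB} use conserved quantities to analyze a related model with different appraisal and assignment rules.

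Our tools are classical. The Lyapunov function is of Volterra's type~\cite{Goh}, with network weights as in Li and Shuai~\cite{LS}. The convexity argument for its decrease is of the kind used by Willems~\cite{Willems}. Lemma~\ref{lem:avg} is a special case of Moreau's consensus theorem~\cite{Moreau}, with a decaying input added. Our proof of the conjecture exploits a matrix Riccati equation, as Marvel et al.~\cite{MKKS} and Traag et al.~\cite{TVD} did for structural balance. None of these results is used without proof.

\subsection{Contribution}
Firstly, we prove Theorem~3 of~\cite{MFLB} under its original hypotheses: a strongly connected observation network, and an irreducible initial matrix with positive diagonal. In suitable coordinates the model has a conserved quantity and a smooth Lyapunov function. The latter is strict on each level set of the former, and is infinite where a self-appraisal vanishes. Global existence, convergence and the value of the limit follow together, with no case analysis.

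Secondly, we prove Conjecture~6 of~\cite{MFLB}, with an explicit constant, for every positive initial matrix, every observation network and all time scales. The key is a rescaling of the rows that removes the feedback term from the equation.

Thirdly, we obtain Theorem~7 of~\cite{MFLB} with the conjecture dropped from its hypotheses, and with exponential convergence. What remains assumed is a positive initial matrix and a globally reachable node in the observation network. Two applications of one linear lemma replace the original invariance and covering arguments.

\subsection{Organization}
Section~\ref{sec:setup} fixes the assumptions. Sections~\ref{sec:aa} and~\ref{sec:aai} state the results for the two models, and Section~\ref{sec:end} discusses their scope. The proofs are in the appendices. Appendix~\ref{app:aa}, on the first model, is independent of the others.

\subsection{Preliminaries}\label{sec:prelim}
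The symbols $\succ$ and $\succeq$ compare entries, $\one$ is the all-ones vector, and $\osc(\bm y)=\max_i y_i-\min_i y_i$. The graph $G(M)$ of a nonnegative matrix $M$ has an edge $i\to k$ when $m_{ik}>0$. A node is \emph{globally reachable} if every other node has a directed path to it.

An irreducible row-stochastic matrix $A$ has a unique probability vector $\vleft(A)$ with $\vleft(A)^\top A=\vleft(A)^\top$, and this vector is positive. It is a smooth function of $A$, since $\vleft(A)^\top=\one^\top(I-A+\one\one^\top)^{-1}$.

For a continuous matrix $C(t)\succeq0$, the transition matrix of $\dot Y=CY$, or of $\dot Y=YC$, is a sum of iterated integrals of products of values of $C$ (the Peano--Baker series). It is therefore nonnegative and entry-wise nondecreasing in $C$. Appendix~\ref{app:avg} deduces the following standard fact.

\begin{lemma}[Linear averaging]\label{lem:avg}
Let $\dot{\bm y}=B(t)\bm y+\bm e(t)$ on $[0,T)$, where $B$ and $\bm e$ are continuous, $B\one=0$, and $b_{ik}\ge0$ for $i\ne k$.
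\begin{enumerate}
\item If $\bm e=0$, then $\min_k y_k(0)\le y_i(t)\le\max_k y_k(0)$ for all $i$ and $t$.
\item Suppose that $T=\infty$, $B$ is bounded, and $\bm e$ decays exponentially. Suppose also that $b_{ik}(t)\ge\epsilon m_{ik}$ for $i\neq k$, where $\epsilon>0$ and $M$ is a fixed row-stochastic matrix whose graph has a globally reachable node. Then $\osc(\bm y(t))$ decays exponentially.
\end{enumerate}
\end{lemma}

\section{Problem Set-up}\label{sec:setup}
The following assumptions are those of~\cite{MFLB}, and they are in force throughout.

\begin{assumption}[Skills, appraisals and assignment]
The team has $n\ge2$ members, whose skills form a fixed probability vector $\bm x\succ0$. Their appraisals form a row-stochastic matrix $A=(a_{ij})$, and their workloads are $\bm w=\vleft(A)$. The optimal assignment is $\bm w=\bm x$.
\end{assumption}

\begin{assumption}[Performance]
Member $i$ has performance $p_i=f(x_i/w_i)$, where $f:[0,\infty)\to[0,\infty)$ is continuously differentiable, concave and strictly increasing. In particular, $f'>0$.
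\end{assumption}

We read ``monotonically increasing'' in~\cite{MFLB} as strict, as the proofs there do. For constant $f$ there is no feedback, and both convergence theorems fail.

\begin{assumption}[Feedback]
A fixed row-stochastic matrix $M$ defines the observation network $G(M)$. Member $i$ receives the signal $\phi_i=\sum_k m_{ik}(p_i-p_k)$.
\end{assumption}

Both vector fields below are $C^1$ near every irreducible row-stochastic matrix, and both preserve $A\one=\one$. Their solutions therefore exist locally and are unique.

\section{The Assign/Appraise Dynamics}\label{sec:aa}

\subsection{Model description}
Each member adjusts her self-appraisal in the direction of her signal and rescales the rest of her row:
\begin{equation}\label{eq:aa}
\dot A=\diag(a_{11}\phi_1,\dots,a_{nn}\phi_n)\,(I-A),\qquad \bm w=\vleft(A).
\end{equation}

\subsection{Dynamical behavior}
The next statement is \cite[Theorem~3]{MFLB}, together with global existence and a formula for the limit.

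\begin{theorem}[Convergence to the optimal assignment]\label{thm:aa}
Let $G(M)$ be strongly connected, and let $A(0)$ be row-stochastic and irreducible with positive diagonal. Then the solution of~\eqref{eq:aa} exists for all $t\ge0$, and
\begin{enumerate}
\item $A(t)$ converges to a row-stochastic irreducible matrix $A^*$;
\item $\lim_{t\to\infty}\bm w(t)=\vleft(A^*)=\bm x$.
\end{enumerate}
Explicitly, put $\bm\mu=\vleft(M)$ and $c_i=w_i(0)(1-a_{ii}(0))$. Then $A^*=I-\diag\big(w_i(0)/(\kappa x_i)\big)(I-A(0))$, where $\kappa$ is the unique solution of
\begin{equation}\label{eq:kappa}
\prod_i(\kappa x_i-c_i)^{\mu_i}=\prod_i\big(w_i(0)a_{ii}(0)\big)^{\mu_i},\qquad \kappa>\max_i\frac{c_i}{x_i}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:aa}.

\section{The Assign/Appraise/Influence Dynamics}\label{sec:aai}

\subsection{Model description}
The second model adds opinion averaging, with $A$ itself as the matrix of weights. Let $\alpha=1/\tau_{\mathrm{ave}}>0$ and $\beta=1/\tau_{\mathrm{app}}>0$ be the rates of averaging and of appraisal. Put $d_i=\beta a_{ii}\phi_i$ and $D=\diag(d_1,\dots,d_n)$. The model is
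\begin{equation}\label{eq:aai}
\dot A=\alpha(A-I)A+D(I-A),\qquad \bm w=\vleft(A).
\end{equation}

\subsection{Dynamical behavior}
For $A(0)\succ0$, define
\[
\gamma_0=\frac{\max_k x_k/w_k(0)}{\min_k x_k/w_k(0)},\qquad
R=\gamma_0\frac{\max_k x_k}{\min_k x_k},\qquad
\xi_0=\frac1{1+(n-1)R},\qquad
\delta=\min_{i,j}a_{ij}(0).
\]
The constants $\gamma_0$ and $\xi_0$ are those of~\cite{MFLB}. Our first result needs no connectivity. It contains \cite[Conjecture~6]{MFLB} and parts (i) and (ii) of \cite[Theorem~7]{MFLB}.

\begin{theorem}[Uniform lower bounds]\label{thm:bounds}
Let $M$ be any row-stochastic matrix, and let $A(0)\succ0$ be row-stochastic. Then the solution of~\eqref{eq:aai} exists and is row-stochastic for all $t\ge0$, and
\begin{enumerate}
\item the assignment satisfies $\xi_0\le w_i(t)\le1-(n-1)\xi_0$ and obeys the replicator equation
\begin{equation}\label{eq:rep}
\dot w_i=\beta w_i\Big(a_{ii}\phi_i-\sum_k w_ka_{kk}\phi_k\Big);
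\end{equation}
\item for all $i,j$ and $t\ge0$,
\[
a_{ij}(t)>a_{\min}:=\frac{\alpha\eta^2}{\alpha+\beta f(1/\xi_0)}>0,\qquad\text{where }\eta=\frac{\delta\xi_0}{R}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:bounds}. Equation~\eqref{eq:rep} is written in~\cite{MFLB} without the factor $\beta$, which amounts to measuring time in units of $\tau_{\mathrm{app}}$. The next result gives part (iii) of \cite[Theorem~7]{MFLB}.

\begin{theorem}[Collective learning]\label{thm:aai}
Let $G(M)$ have a globally reachable node, and let $A(0)\succ0$ be row-stochastic. Then, along~\eqref{eq:aai}, $\bm w(t)\to\bm x$ and $A(t)\to\one\bm x^\top$, both exponentially fast.
\end{theorem}

The proof is in Appendix~\ref{app:aai}.

\begin{remark}\label{rem:irr}
In Theorem~\ref{thm:aai}, $A(0)$ may be any irreducible row-stochastic matrix; compare \cite[Lemma~5]{MFLB}. Indeed, along the local solution, $\dot a_{ij}=g_{ij}(t)a_{ij}+\alpha\sum_k a_{ik}a_{kj}$ with continuous functions $g_{ij}$. Picard iteration of the variation-of-constants formula preserves nonnegativity, so $A\succeq0$ on some interval $[0,\epsilon]$. The same formula gives $a_{ij}>0$ on $(0,\epsilon]$ if $a_{ij}(0)>0$, or if $a_{ik}a_{kj}>0$ on $(0,\epsilon]$ for some $k$. Induction along walks in $G(A(0))$ yields $A(\epsilon)\succ0$, and the theorem applies from time $\epsilon$.
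\end{remark}

\section{Further Discussion and Conclusion}\label{sec:end}

\subsection{Scope of the arguments}
The proof of Theorem~\ref{thm:aa} does not use concavity of $f$, and the other proofs use it only to obtain $f'>0$. The convergence in Theorem~\ref{thm:aa} persists if $\phi_i$ is multiplied by a constant sensitivity $\gamma_i>0$: replace $\mu_i$ by $\mu_i/\gamma_i$ in~\eqref{eq:kappa} and in the definitions of $\Sigma$ and $V$ below. Time-varying sensitivities, mentioned in \cite[Remark~4]{MFLB}, break our conservation law, and we make no claim about them.

\subsection{Conclusion}
Both proofs start from an unnormalized workload vector $\bm u$ and the matrix $Q=\diag(\bm u)(I-A)$. Without opinion exchange, $Q$ is constant and the model reduces to a system with a Volterra function. With opinion exchange, $Q$ solves $\dot Q=\alpha QA$, in which the feedback does not appear. This keeps the appraisals away from zero, and linear averaging does the rest.

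\appendix

\section{Proof for Lemma~\ref{lem:avg}}\label{app:avg}
Let $\Phi(t,s)$, $t\ge s$, be the transition matrix of $B$. Choose $K$ with $B+KI\succeq0$ on $[s,t]$. Then $e^{K(t-s)}\Phi(t,s)$, the transition matrix of $B+KI$, is nonnegative. Also $\Phi(t,s)\one=\one$. Thus $\Phi(t,s)$ is row-stochastic, which gives (i).

In case (ii), a single $K$ gives $B+KI\succeq\epsilon M$ at all times, so $\Phi(t+1,t)\succeq e^{-K}e^{\epsilon M}$. The column of this lower bound indexed by a globally reachable node is positive; let $\rho$ be its least entry. A row-stochastic matrix with a column bounded below by $\rho$ multiplies $\osc$ by at most $1-\rho$. Variation of constants therefore gives
\[
\osc(\bm y(t+1))\le(1-\rho)\osc(\bm y(t))+2\max_{t\le s\le t+1}\|\bm e(s)\|_\infty ,
\]
and (ii) follows by iteration. \qed

\section{Proof for Theorem~\ref{thm:aa}}\label{app:aa}

\emph{Step 1: coordinates.} The matrix $Q_0=\diag(\bm w(0))(I-A(0))$ has zero row sums, zero column sums and diagonal $\bm c$. For $\bm z\succ0$, put
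\[
\bm u=\bm c+\bm z,\qquad \sigma=\one^\top\bm u,\qquad \mathcal A(\bm z)=I-\diag(\bm u)^{-1}Q_0 .
\]
The matrix $\mathcal A(\bm z)$ is row-stochastic, has diagonal entries $z_i/u_i$, and has the same zero pattern as $A(0)$. Since $\bm u^\top\mathcal A(\bm z)=\bm u^\top$, its assignment is $\bm w=\bm u/\sigma$. Moreover, $\frac{d}{dt}\mathcal A(\bm z)=\diag(\dot z_i/u_i)(I-\mathcal A(\bm z))$. Hence the solution of~\eqref{eq:aa} is $A(t)=\mathcal A(\bm z(t))$, where
\begin{equation}\label{eq:z}
\dot z_i=z_i\phi_i,\qquad z_i(0)=w_i(0)a_{ii}(0)>0 .
\end{equation}

\emph{Step 2: a conserved quantity.} Since $\bm\mu^\top M=\bm\mu^\top$ and $M\one=\one$,
\begin{equation}\label{eq:bal}
\sum_{i,k}\mu_im_{ik}(b_k-b_i)=0\qquad\text{for every }\bm b\in\mathbb R^n .
\end{equation}
In particular $\sum_i\mu_i\phi_i=0$, so $\bm z(t)$ stays in the set
\[
\Sigma=\Big\{\bm z\succ0:\ \prod_i z_i^{\mu_i}=\prod_i z_i(0)^{\mu_i}\Big\}.
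\]
Because $\bm\mu\succ0$, the left side of~\eqref{eq:kappa} increases continuously and strictly from $0$ to $\infty$. Thus $\kappa$ is well defined, and $\bm z^*=\kappa\bm x-\bm c$ is the only point of $\Sigma$ at which $\bm u$ is proportional to $\bm x$.

\emph{Step 3: a Lyapunov function.} Let
\[
V(\bm z)=\sum_i\frac{\mu_i}{x_i}\big(z_i-z_i^*\log z_i\big).
\]
This function has its unique minimum at $\bm z^*$, and its sublevel sets are compact subsets of the open positive orthant. Fix $\bm z\in\Sigma$ and put $r_i=u_i/x_i$. Then $(z_i-z_i^*)/x_i=r_i-\kappa$, and $p_k=f(\sigma/r_k)=\Psi'(r_k)$, where $\Psi(r)=\int_1^r f(\sigma/s)\,ds$. The function $\Psi$ is strictly concave, because $f$ is strictly increasing. Along~\eqref{eq:z},
\begin{align*}
\dot V=\sum_i\mu_i(r_i-\kappa)\phi_i
&=\sum_{i,k}\mu_im_{ik}\,r_i(p_i-p_k)\\
&=\sum_{i,k}\mu_im_{ik}\,(r_k-r_i)\Psi'(r_k)
\le\sum_{i,k}\mu_im_{ik}\big(\Psi(r_k)-\Psi(r_i)\big)=0 .
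\end{align*}
The last three equalities use~\eqref{eq:bal} with $b_i=p_i$, $b_i=r_ip_i$ and $b_i=\Psi(r_i)$, respectively. The inequality is concavity. It is strict unless $r_i=r_k$ on every edge of $G(M)$, which by strong connectivity forces $\bm u$ to be proportional to $\bm x$. Hence $\dot V<0$ on $\Sigma\setminus\{\bm z^*\}$.

The solution thus stays in the compact set $\Sigma\cap\{V\le V(\bm z(0))\}$ and exists for all $t\ge0$. By Lyapunov's theorem, $\bm z(t)\to\bm z^*$. Therefore $A(t)\to\mathcal A(\bm z^*)=A^*$, which is row-stochastic and irreducible by Step~1, and $\bm w(t)\to\vleft(A^*)=\bm x$. \qed

\section{Proof for Theorem~\ref{thm:bounds}}\label{app:bounds}
Let $[0,T)$ be the maximal interval on which the solution exists and $A(t)\succ0$. All estimates below are made on this interval.

\emph{Step 1: removing the feedback.} Define $\bm u(t)\succ0$ by $\dot u_i=d_iu_i$ and $\bm u(0)=\bm w(0)$. Put $U=\diag(\bm u)$ and $Q=U(I-A)$. In $\dot Q=DU(I-A)-U\dot A$ the two terms containing $D$ cancel, leaving
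\begin{equation}\label{eq:Q}
\dot Q=\alpha QA .
\end{equation}
Since $\one^\top Q(0)=0$, we have $\one^\top Q(t)=0$ for all $t$. That is, $\bm u^\top A=\bm u^\top$. Hence $\bm w=\bm u/\sigma$ with $\sigma=\one^\top\bm u$, and the quotient rule gives~\eqref{eq:rep}.

\emph{Step 2: the workloads.} Put $y_i=x_i/u_i$, so that $p_i=f(\sigma y_i)$. Then $\dot y_i=-d_iy_i$ can be written as
\begin{equation}\label{eq:y}
\dot y_i=\sum_k a_{ii}m_{ik}\theta_{ik}(\bm w)\,(y_k-y_i),\qquad
\theta_{ik}(\bm w)=\beta\frac{x_i}{w_i}\int_0^1f'\Big((1-s)\frac{x_i}{w_i}+s\frac{x_k}{w_k}\Big)ds .
\end{equation}
Each $\theta_{ik}$ is continuous and positive for $\bm w\succ0$. By Lemma~\ref{lem:avg}(i), every $1/u_i=y_i/x_i$ stays in the interval
\[
J=\Big[\frac{\min_k y_k(0)}{\max_k x_k},\ \frac{\max_k y_k(0)}{\min_k x_k}\Big],
\]
whose endpoints have ratio $R$. For any vector $\bm v$,
\begin{equation}\label{eq:J}
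1/v_k\in J\text{ for all }k\quad\Longrightarrow\quad \frac{v_j}{\one^\top\bm v}\ge\frac1{1+(n-1)R}=\xi_0\text{ for all }j .
\end{equation}
Taking $\bm v=\bm u$ gives $w_j\ge\xi_0$. The upper bound in (i) follows from $\one^\top\bm w=1$.

\emph{Step 3: the off-diagonal appraisals.} Let $h_i$ be the moving average of $1/u_i$ defined by
\[
\dot h_i=\alpha(1/u_i-h_i),\qquad h_i(0)=1/u_i(0).
\]
Then $h_i(t)\in J$. Put $H=\diag(h_i)$ and $S=(s_{ij})=I-HQ$. We have $S(0)=A(0)$ and, by~\eqref{eq:Q},
\[
\dot S=-\alpha(U^{-1}-H)Q-\alpha HQA=\alpha S(A-I).
\]
Thus $S(t)=A(0)P(t)$, where $e^{\alpha t}P(t)$ is the transition matrix of $\dot Y=\alpha YA$. In particular $P\succeq0$. The entries of $A(0)$ lie in $[\delta,1]$, so
\[
s_{ij}\ge\delta\sum_l P_{lj}\ge\delta s_{kj}\qquad\text{for all }i,j,k .
\]
The vector $\bm v=H^{-1}\one$ satisfies $\bm v^\top S=\bm v^\top-\one^\top Q=\bm v^\top$. Averaging the last inequality over $k$ with weights $v_k/\one^\top\bm v$, and using~\eqref{eq:J}, gives
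\[
s_{ij}\ge\delta\frac{v_j}{\one^\top\bm v}\ge\delta\xi_0 .
\]
For $i\ne j$ we have $s_{ij}=h_iu_ia_{ij}\le Ra_{ij}$. Hence $a_{ij}\ge\eta>a_{\min}$.

\emph{Step 4: the self-appraisals.} Choosing any $j\ne i$ gives $(A^2)_{ii}\ge a_{ij}a_{ji}\ge\eta^2$. Also $0\le p_k\le f(1/\xi_0)$ for all $k$, so $\phi_i\ge-f(1/\xi_0)$. With $K=\alpha+\beta f(1/\xi_0)$,
\[
\dot a_{ii}=\alpha(A^2)_{ii}-\alpha a_{ii}+\beta a_{ii}(1-a_{ii})\phi_i\ge\alpha\eta^2-Ka_{ii}=-K(a_{ii}-a_{\min}).
\]
Since $a_{ii}(0)\ge\delta>a_{\min}$, it follows that $a_{ii}(t)>a_{\min}$.

The solution therefore stays in a compact set of positive row-stochastic matrices, and $T=\infty$. \qed

\section{Proof for Theorem~\ref{thm:aai}}\label{app:aai}
We keep the notation of Appendix~\ref{app:bounds}. By Theorem~\ref{thm:bounds}, the factors $a_{ii}\theta_{ik}(\bm w)$ in~\eqref{eq:y} lie between two positive constants. By Lemma~\ref{lem:avg}(ii), $\osc(\bm y)$ decays exponentially. The numbers $\sigma y_i=x_i/w_i$ have $\bm w$-weighted mean $1$, so
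\[
|x_i-w_i|=w_i|\sigma y_i-1|\le u_i\osc(\bm y).
\]
As $\bm u$ is bounded, $\bm w\to\bm x$ exponentially. Since $f$ is $C^1$, every $p_i$ tends to $f(1)$ exponentially, and so $D$ decays exponentially.

By~\eqref{eq:aai}, the $j$th column $\bm a_j$ of $A$ satisfies $\dot{\bm a}_j=\alpha(A-I)\bm a_j+\bm e(t)$, where $\bm e$ is the $j$th column of $D(I-A)$. The input $\bm e$ decays exponentially, and $\alpha a_{ik}\ge\alpha a_{\min}m_{ik}$. By Lemma~\ref{lem:avg}(ii) again, $\osc(\bm a_j)$ decays exponentially. Finally, $w_j=\sum_kw_ka_{kj}$ is an average of the entries of $\bm a_j$, so
\[
|a_{ij}-x_j|\le\osc(\bm a_j)+|w_j-x_j| .
\]
Hence $A(t)\to\one\bm x^\top$ exponentially. \qed

\begin{thebibliography}{9}

\bibitem{MFLB}
W.~Mei, N.~E. Friedkin, K.~Lewis, and F.~Bullo.
Dynamic models of appraisal networks explaining collective learning.
arXiv:1609.09546, 2016. Journal version: \emph{IEEE Transactions on Automatic Control}, 63(9), 2018.

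\bibitem{JMFB}
P.~Jia, A.~MirTabatabaei, N.~E. Friedkin, and F.~Bullo.
Opinion dynamics and the evolution of social power in influence networks.
\emph{SIAM Review}, 57(3):367--397, 2015.

\bibitem{HPMB}
E.~Y. Huang, D.~Paccagnan, W.~Mei, and F.~Bullo.
Assign and appraise: Achieving optimal performance in collaborative teams.
arXiv:2008.09817, 2020.

\bibitem{Goh}
B.~S. Goh.
Global stability in many-species systems.
\emph{The American Naturalist}, 111:135--143, 1977.

\bibitem{LS}
M.~Y. Li and Z.~Shuai.
Global-stability problem for coupled systems of differential equations on networks.
\emph{Journal of Differential Equations}, 248:1--20, 2010.

\bibitem{Willems}
J.~C. Willems.
Lyapunov functions for diagonally dominant systems.
\emph{Automatica}, 12:519--523, 1976.

\bibitem{Moreau}
L.~Moreau.
Stability of continuous-time distributed consensus algorithms.
arXiv:math/0409010, 2004.

\bibitem{MKKS}
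S.~A. Marvel, J.~Kleinberg, R.~D. Kleinberg, and S.~H. Strogatz.
Continuous-time model of structural balance.
\emph{Proceedings of the National Academy of Sciences}, 108(5):1771--1776, 2011.

\bibitem{TVD}
V.~A. Traag, P.~Van~Dooren, and P.~De~Leenheer.
Dynamical models explaining social balance and evolution of cooperation.
\emph{PLoS ONE}, 8(4):e60063, 2013.

\end{thebibliography}

\end{document}
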